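# A Computational Limit on Dynamic Assortment Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus and Udell showed that low rank lets a retailer personalize assortments for $n$ customer types and $n$ items, in polynomial time, from nearly linearly many interactions. Their bounds grow polynomially with the assortment size $K$, although no such factor is needed for a single type. We ask whether this factor can be removed.

It can be removed statistically, but not computationally. Suppose the rank is fixed and each displayed item has purchase probability of order $1/K$. Then $n^{1+o(1)}/\epsilon^2$ interactions suffice to come within a polynomially small $\epsilon$ of optimal revenue. Under the planted clique conjecture, every polynomial-time algorithm, however adaptive, needs $Kn^{1/2-o(1)}/\epsilon^2$ interactions when $\sqrt n<K\le n^{2/3}$, already at rank two. At $K=n^{2/3}$ its regret is at least $n^{7/12-o(1)}\sqrt T$. We give a polynomial-time algorithm with matching sample complexity. In the worst case over assortment sizes, the optimal exponent of $n$ is therefore exactly $7/6$.

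## 1. Introduction

A retailer who personalizes assortments must learn how each customer type values each item. Kallus and Udell (2016) make this feasible by assuming that the matrix of multinomial logit (MNL) utilities has low rank. Their estimator is a convex program, and its guarantees scale with the number of free parameters. This suggests that whatever can be learned in the model can be learned efficiently. We show that this fails for large assortments, and we determine by how much.

### 1.1 Problem setting

**Large assortments.** The squared estimation error of Kallus and Udell carries a factor $K^3$, and their regret bound a factor $K^6$. With one type, the optimal regret is $\tilde\Theta(\sqrt{nT})$ for every $K\le n/4$ (Agrawal et al. 2019, Chen and Wang 2018). The natural goal is a low-rank guarantee free of $K$. Like Chen and Wang, we take MNL weights of order $1/K$, so that a full display neither guarantees a sale nor makes one rare.

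**Adaptive exploration.** The retailer picks each assortment after seeing all earlier choices. A lower bound must therefore cover every way of collecting data, as well as every way of processing it.

**Exogenous arrivals.** The retailer does not pick the customer. It can concentrate its experiments on a few items, but not on a few types. This asymmetry creates the difficulty.

### 1.2 Our approach

In our hard instances, about $8K$ *special* items are liked by some types and disliked by others. We show that offering many of them at once would solve a planted clique problem. To handle adaptivity, we secretly hash the catalog onto the columns of a much smaller sparse PCA instance. Our algorithm finds a few informative items in a small random pool, and then uses them to search larger and larger pools. Proofs are in the appendices.

## 2. Problem statement

We use the model of Kallus and Udell with $n$ equally likely types and $n$ items. At each time $t\le T$ a uniformly random type $i_t$ arrives and is observed. The retailer offers a set $S_t$ of at most $K$ items and sees the choice. Offered $S$, type $i$ buys $j\in S$ with probability
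$$\frac{e^{\Theta_{ij}}}{1+\sum_{j'\in S}e^{\Theta_{ij'}}},$$
and with the remaining probability buys nothing. A sale earns a known amount $W_{ij}\in[0,1]$. Let $\mathrm{Rev}_i(S)$ be the expected revenue, and $\mathrm{Rev}_i^\star$ its maximum over $|S|\le K$.

The class $\mathcal C_r$ consists of the instances with
$$\Theta_{ij}=-\log K+M_{ij},\qquad \operatorname{rank}M\le r,\qquad \|M\|_\infty\le1 .$$
We assume nothing about incoherence, singular values or revenue gaps.

**Definition 1.** The *regret* of an algorithm is $\mathbb E\sum_t(\mathrm{Rev}^\star_{i_t}-\mathrm{Rev}_{i_t}(S_t))$. If it ends by naming an assortment $\hat S_i$ for each type, its *loss* is $\frac1n\mathbb E\sum_i(\mathrm{Rev}^\star_i-\mathrm{Rev}_i(\hat S_i))$.

**Conjecture (planted clique).** Fix $\varepsilon>0$ and let $k\le N^{1/2-\varepsilon}$. For any sequence of randomized polynomial-time tests, the acceptance probabilities on $G(N,1/2)$ with and without a random planted $k$-clique differ by $o(1)$.

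As is customary in reductions to Gaussian problems, algorithms may use real arithmetic and draw Gaussian variables.

**Notation.** Throughout, $\ell=\log n$, $K=\lfloor n^\beta\rfloor$ and $T=\lceil n^\alpha\rceil$, for fixed $0<\beta<1$ and $\alpha>1+\beta$. The rank $r$ is fixed and $n\to\infty$. The symbols $\lesssim,\gtrsim$ hide fixed powers of $\ell$. "With high probability" means with probability $1-o(1)$.

**Results.** Informally, the optimal worst-case loss on $\mathcal C_r$ is $n^{o(1)}\sqrt{D/T}$, with $D$ as follows.

| Assortment size | Unlimited computation | Polynomial time |
|---|---|---|
| $\beta\le1/2$ | $n$ | $n$ |
| $1/2<\beta\le2/3$ | $n$ | $K\sqrt n$, assuming the conjecture |
| $\beta>2/3$ | $n$ | at most $n^{3/2}/\sqrt K$ |

### 2.1 Related Work

For $K=1$, Jedra et al. (2024) find near-optimal policies efficiently from $\tilde O(n/\epsilon^2)$ samples when the matrix is incoherent and well conditioned. Jain and Pal (2022) study regret in a related model, and Lee et al. (2024) treat low-rank assortments with observed features. The lower bounds we know in this literature are information-theoretic, and at fixed rank they are of order $\sqrt{nT}$ for regret. Hardt et al. (2014) prove hardness of matrix completion when an adversary chooses the observed entries.

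Berthet and Rigollet (2013) reduced planted clique to sparse PCA, where the data are fixed in advance. For algorithms that choose which entries to see, the computational lower bounds of Mardia et al. (2020, 2024) cover nonadaptive queries.

We borrow Gaussianization, cloning and diagonal planting from Ma and Wu (2015) and Brennan et al. (2018, 2019), and the Bernoulli race from Dughmi et al. (2017). Like Brennan and Bresler (2019), we pass through the sample covariance matrix. Their version of that step needs $n\gg d^3$ samples in dimension $d$ (see also Bresler and Harbuzova 2025). We need $n\approx d^{3/2}$, so we prove the required lemma, using a second-moment computation in the style of Brennan et al. (2021).

Our algorithm builds on diagonal thresholding (Johnstone and Lu 2009) and the truncated power method (Yuan and Zhang 2013). Its analysis peels off barycentric spanners (Awerbuch and Kleinberg 2008), much as Varadarajan and Xiao (2012) peel off coresets.

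## 3. Lower Bounds

The statistical benchmark follows from a standard argument.

**Proposition 1.** Every algorithm has loss $\Omega(\sqrt{n/T})$ on some instance in $\mathcal C_1$.

Efficient algorithms do polynomially worse.

**Theorem 1.** Assume the planted clique conjecture. Let $1/2<\beta\le2/3$ and $\gamma>0$. For every polynomial-time algorithm and all large $n$, there is an instance in $\mathcal C_1$ with $W\equiv1$ on which
$$\text{loss}\ \ge\ n^{-\gamma}\sqrt{K\sqrt n/T},\qquad \text{regret}\ \ge\ n^{-\gamma}\sqrt{K\sqrt n\,T}.$$
The instance satisfies $\|M\|_\infty\le\sqrt{K\sqrt n/T}$.

### 3.1 Proof sketch for Theorem 1

Let $M_{ij}=ax_i$ for special items $j$, with $x_i$ Gaussian, and $M_{ij}=0$ otherwise. A type makes about $T/n$ visits, and a displayed item sells about once in $K$ visits. So no entry is observed at signal-to-noise ratio above $\tau\approx a^2T/(nK)$.

On a fixed set of $K$ items, this is sparse PCA with $n$ samples and about $K^2/n$ special coordinates. Exhaustive search needs $\tau\approx1/K$, that is, $T\approx n/a^2$. Efficient detection needs $\tau\approx n^{-1/2}$, that is, $T\approx K\sqrt n/a^2$.

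The retailer need not keep to a fixed set, however. Nor can a reduction supply all $n$ columns at ratio $\tau$, since ordinary PCA would then succeed. We therefore start from a hard instance with slightly fewer than $K$ columns, and map the items to these columns by a secret random hash. Any assortment that spreads evenly over the columns can be simulated at almost no cost in signal.

Without signal, the algorithm learns nothing about the hash, so all its assortments spread evenly. With signal, a profitable assortment crowds into the few special columns. Offering one would distinguish the two cases.

### 3.2 Discussion of Theorem 1

The theorem is consistent with the bounds of Kallus and Udell. It shows that their polynomial dependence on $K$ cannot be eliminated by any efficient method. It applies at horizons $nK\ll T\ll n^2$, inside their high-dimensional regime, with $\operatorname{rank}\Theta\le2$. The proof also shows that on these instances an efficient algorithm earns a vanishing fraction of the revenue that personalization can add.

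## 4. A Matching Algorithm

Let $\eta(\beta)=\max\{1,\min(\tfrac12+\beta,\tfrac32-\tfrac\beta2)\}$. Its largest value is $\eta(2/3)=7/6$.

**Theorem 2.** Let $0<\beta<1$ and $\gamma>0$. For large $n$, on every instance in $\mathcal C_r$:

(a) a polynomial-time algorithm has loss at most $n^\gamma\sqrt{n^{\eta(\beta)}/T}$;

(b) an exponential-time algorithm has loss at most $n^\gamma\sqrt{n/T}$.

A *probe* offers one assortment to one type until the $K$th no-purchase, and records which items were never bought. The indicator for item $j$ has mean
$$F_{ij}=\phi(M_{ij}),\qquad \phi(z)=(1+e^z/K)^{-K}.$$
Appendix B shows that we may treat $F$ as having rank at most $R=\binom{r+\lceil\ell^2\rceil}{r}\lesssim1$.

For vectors indexed by types, let $\langle f,g\rangle=\frac1n\sum_if_ig_i$, with norm $\|\cdot\|$. Vectors indexed by items carry the Euclidean norm $|\cdot|$. The algorithm maintains a subspace $\mathcal U$ of type vectors. Let $P$ project onto $\mathcal U^\perp$, and let $E=PF$ be the residual. A *pool of rate $q$* contains each item independently with probability $q$. Put $H=\lfloor n^{\gamma/2}\rfloor$. Take $\chi=n^{\eta(\beta)-1}$ for part (a) and $\chi=1$ for part (b).

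**Algorithm 1.** Start with $\mathcal U=\{0\}$ and run $\lceil R\ell^2\rceil$ rounds. In each round, for each power of two $p\le K$:

1. *Seed.* Let $k=1$ if $p\le\chi\sqrt n$, and $k=\lceil pK/n\rceil$ otherwise. Draw a pool of rate $q=k/p$. Find a $k$-sparse unit vector $w$ on it with large $\|Ew\|$, as in Lemma 6.
2. *Grow.* While $Hq\le1$:
   - Measure $x\approx Ew$.
   - Multiply $q$ and $k$ by $H$, and draw a new pool of rate $q$.
   - Estimate $\langle x,F_j\rangle$ on the pool. Keep the $k$ estimates of largest magnitude and normalize them to get the new $w$.
3. *Record.* Measure $x\approx Ew$ afresh.

At the end of each round, add the recorded vectors to $\mathcal U$. After the last round, estimate the projection of each column $F_j$ on $\mathcal U$. Clip the entries to $\phi([-2,2])$, invert $\phi$, and optimize each type's assortment (Rusmevichientong et al. 2010).

### 4.1 Proof sketch for Theorem 2

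The loss is controlled by the sparse singular value
$$\Lambda=\max\{\|Ew\|:\ |w|=1,\ w\text{ is }K\text{-sparse}\}.$$
While $\Lambda$ is large, some guess $p$ maintains $\|Ew\|^2\gtrsim q\Lambda^2$. As $q$ grows, $Ew$ rises above the noise, and adding it to $\mathcal U$ halves a determinant. This can happen only $O(R\ell)$ times. Growth is always efficient, so the whole computational gap lies in the seed.

### 4.2 Discussion of Theorem 2

The gap also appears in regret. Let $A=\sqrt{K\sqrt n/T}$, and consider instances with $W\equiv1$ and $\|M\|_\infty\le A$. By Theorem 1, efficient algorithms have worst-case regret $ATn^{-o(1)}$ on them.

Here every full assortment costs $O(A)$ per visit. Run the exponential-time algorithm for $Tn^{-c}$ steps, with $c$ small and every assortment padded to size $K$, and then commit. The regret is
$$AT\cdot O\big(n^{-c}+n^{\gamma-(\beta-1/2-c)/2}\big),$$
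which is polynomially smaller.

## 5. Conclusion

Parameter counting gives the right statistical rate for low-rank personalization at every assortment size $n^\beta$. For efficient algorithms it fails, assuming the planted clique conjecture, once $K$ passes $\sqrt n$. Three questions remain open here: whether Theorem 2(a) is tight for $\beta>2/3$, whether the gap persists for $T<nK$, and whether the rates of Theorem 2 can be attained for regret as well as loss.

## References

- Agrawal, Avadhanula, Goyal, Zeevi (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.*
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*.
- Berthet, Rigollet (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.
- Brennan, Bresler (2019). Optimal average-case reductions to sparse PCA. arXiv:1902.07380.
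- Brennan, Bresler, Huang (2021). De Finetti-style results for Wishart matrices.
- Brennan, Bresler, Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.
- Brennan, Bresler, Huleihel (2019). Universality of computational lower bounds for submatrix detection. *COLT*.
- Bresler, Harbuzova (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.
- Chen, Wang (2018). A note on a tight lower bound for MNL-bandit assortment selection models. arXiv:1709.06109.
- Diaconis, Freedman (1980). Finite exchangeable sequences. *Ann. Probab.*
- Dughmi, Hartline, Kleinberg, Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Hardt, Meka, Raghavendra, Weitz (2014). Computational limits for matrix completion. *COLT*.
- Jain, Pal (2022). Online low rank matrix completion. arXiv:2209.03997.
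- Jedra, Réveillard, Stojanovic, Proutiere (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739.
- Johnstone, Lu (2009). On consistency and sparsity for principal components analysis in high dimensions. *JASA*.
- Kallus, Udell (2016). Dynamic assortment personalization in high dimensions. arXiv:1610.05604.
- Lee, Sun, Liu (2024). Low-rank online dynamic assortment with dual contextual information. arXiv:2404.17592.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Ma, Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Mardia, Asi, Chandrasekher (2020). Finding planted cliques in sublinear time. arXiv:2004.12002.
- Mardia, Verchand, Wein (2024). Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.
- Rusmevichientong, Shen, Shmoys (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Oper. Res.*
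- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Varadarajan, Xiao (2012). A near-linear algorithm for projective clustering integer points. *SODA*.
- Yuan, Zhang (2013). Truncated power method for sparse eigenvalue problems. *JMLR*.

# Appendices

## A. Proofs of the lower bounds

We may assume $\gamma<2\beta-1$. Put $d=\lfloor Kn^{-\gamma}\rfloor$, so that $d^3\le n^2$. Let $G$ be a $d\times d$ GOE matrix, with variance 1 off the diagonal and 2 on it. Let $\Xi$ be an $n\times d$ matrix of independent standard Gaussians. Two laws are *close* if their total variation distance is $o(1)$. We state three lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1 (Wigner to Wishart).** There is a randomized polynomial-time map with the following property, uniformly over unit vectors $v$ and $0\le\theta\le o(\sqrt d)$. It sends $G+\theta vv^\top$ close to $n$ independent draws from $N(0,I+\frac{u}{1-u}vv^\top)$, where $u=\theta/\sqrt{2n}$.

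**Lemma 2 (A hard test).** Assume the conjecture. There are $\kappa\sim8K/n$ and $\tau=\tau(y)\sim1/(\ell\sqrt{2n})$ such that every polynomial-time test has advantage $o(1)$ between
$$X=\Xi\qquad\text{and}\qquad X=\sqrt\tau\,xy^\top+\Xi .$$
Here $x\sim N(0,I_n)$, and $y\in\{0,1\}^d$ has independent Bernoulli($\kappa$) entries.

Given $h:[n]\to[d]$, call $S$ *balanced* if $|S\cap h^{-1}(c)|\le2K/d$ for all $c$. Put $B=\lceil200T/(nd)\rceil$.

**Lemma 3 (Simulation).** Let $X=\bar X+\Xi$ with $\bar X$ unknown, and suppose $M_{ij}=\bar X_{i,h(j)}/(\ell\sqrt B)$ satisfies $\|M\|_\infty\le1$. Given $X$ and $h$, a polynomial-time algorithm's interaction with $M$ can be simulated in polynomial time until it first names an unbalanced assortment. The simulated and true laws are close.

**Proof of Theorem 1.** Draw $h$ uniformly, run the simulation, and reject if some $S_t$ or $\hat S_i$ is unbalanced.

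If $X=\Xi$, then $M=0$, so the true interaction is independent of $h$. Since $K/d\ge n^\gamma$, Chernoff's bound makes the rejection probability at most $(T+n)d\,e^{-n^\gamma/3}+o(1)=o(1)$.

By Lemma 2, it is also $o(1)$ in the planted case. There
$$M_{ij}=a\,x_iy_{h(j)},\qquad a=\frac{\sqrt{\tau/B}}{\ell}\asymp n^{-\gamma/2}\ell^{-3/2}\sqrt{K\sqrt n/T}.$$
Call $j$ special if $y_{h(j)}=1$. With high probability:

- $\|x\|_\infty\le\ell$, which gives the stated bound on $\|M\|_\infty$;
- $\sum_cy_c\sim\kappa d$, and there are at least $K$ special items;
- the averages $\frac1n\sum_ix_i^+$ and $\frac1T\sum_tx_{i_t}^+$ exceed $1/3$;
- every assortment named in the true interaction is balanced.

With $W\equiv1$, revenue is $V/(1+V)$, where $V=\frac1K\sum_{j\in S}e^{M_{ij}}$. A balanced assortment contains at most $3\kappa K$ special items, so it earns at most $\frac12+O(\kappa a\ell)=\frac12+o(a)$. Offering $K$ special items or $K$ ordinary ones shows that $\mathrm{Rev}_i^\star\ge\frac12+ax_i^+/5$.

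So the revenue shortfall, averaged over types or over time, exceeds $a/16$ with high probability. Some fixed $(x,y,h)$ inherits this property. Shortfalls are nonnegative, so both bounds follow. ∎

**Proof of Lemma 1.** Let $A,A'$ be independent standard $d\times d$ Wishart matrices with $n$ degrees of freedom, and let $D=(A-A')/\sqrt{2n}$. The map has three steps.

1. Keep the eigenvectors of the input. Replace its ordered eigenvalues by those of an independent copy of $D$, obtaining $\tilde D$.
2. Sample $A$ conditionally on $D=\tilde D$.
3. Output $OA^{1/2}$, where $O$ is a uniformly random $n\times d$ matrix with orthonormal columns.

The law of $G+\theta vv^\top$ is that of $G$ tilted by $\exp(\frac\theta2v^\top Gv)$. Let $Q_\theta$ be the law of $D$ tilted by $\exp(\frac\theta2v^\top Dv)$.

*Steps 2 and 3 are correct on input $Q_\theta$.* The tilt makes $A$ and $A'$ independent Wishart matrices with covariances $(I\mp uvv^\top)^{-1}$. It is a function of $D$, so it leaves the law of $A$ given $D$ unchanged. By rotation invariance, step 3 then produces the required samples.

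The conditional density in step 2 is proportional to
$$\big[\det A\,\det(A-\sqrt{2n}D)\big]^{(n-d-1)/2}e^{-\operatorname{tr}A}.$$
With high probability $\|\sqrt{2n}D\|_{\rm op}\le n/4$ and $\frac n2I\preceq A\preceq2nI$, so we may restrict $A$ to this convex body. Its outer and inner radii have polynomial ratio, and on it the log-density is concave with polynomial Lipschitz constant. Such a density can be sampled to total variation error $1/n$ in polynomial time (Lovász and Vempala 2007).

It remains to show that the law of $\tilde D$ is close to $Q_\theta$. We use the Gaussian identity
$$\int\frac{dN(0,I+L)\,dN(0,I+L')}{dN(0,I)}=\det(I-LL')^{-1/2},\qquad \|L\|_{\rm op},\|L'\|_{\rm op}<1.\tag{1}$$

*The untilted spectra are near each other.* In law, $D=(\Xi^\top\Xi'+\Xi'^\top\Xi)/\sqrt{2n}$ for an independent copy $\Xi'$. Put $\delta=\Xi^\top\Xi/n-I$. Given $\Xi$, the matrix $D$ is Gaussian, with covariance $\mathrm{Id}+L_\delta$ relative to that of $G$, where $L_\delta(Y)=(\delta Y+Y\delta)/2$.

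Condition on the high-probability event $\|\delta\|_{\rm op}\le C\sqrt{d/n}$, and let $\delta'$ be an independent copy. On symmetric matrices,
$$\operatorname{tr}(L_\delta L_{\delta'})=\operatorname{tr}(\delta Y'),\qquad Y'=\tfrac14\big((d+2)\delta'+(\operatorname{tr}\delta')I\big).$$
Expanding the logarithm gives
$$\det(\mathrm{Id}-L_\delta L_{\delta'})^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}(\delta Y')+O(d^4/n^2)\big).$$
Dropping the conditioning on $\delta$ costs a factor $1+o(1)$, and then
$$\mathbb E_\delta\, e^{\operatorname{tr}(\delta Y')/2}=\det(I-Y'/n)^{-n/2}e^{-\operatorname{tr}Y'/2}\le e^{\|Y'\|_F^2/n}=e^{O(d^4/n^2)}.$$
By (1) and Jensen's inequality, the conditioned $D$ has relative entropy $O(d^4/n^2+1)=O(d)$ with respect to $G$.

Talagrand's (1996) inequality couples the two so that $\mathbb E\|D-G\|_F^2$ is at most four times this entropy. Each ordered eigenvalue of $G$ has variance at most 2, by the Gaussian Poincaré inequality. With the Hoffman–Wielandt inequality, it follows that *independent* ordered spectra $\lambda$ of $G$ and $\lambda'$ of $D$ satisfy $|\lambda-\lambda'|^2=O_P(d)$. Both are $O(\sqrt d)$ entrywise with high probability.

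*Tilting barely changes the spectra.* The likelihood ratio of the spectrum is the matrix likelihood ratio averaged over a uniform $v$. Let $\varrho$ be the inner product of two independent uniform unit vectors. The second moment of this ratio is $\mathbb Ee^{\theta^2\varrho^2/2}$ for $G$. For $D$, by (1), it is
$$\mathbb E\prod_\pm\Big(1-\frac{u^2\varrho^2}{(1\pm u)^2}\Big)^{-n/2}.$$
Both are at most $\mathbb Ee^{C\theta^2\varrho^2}\le(1-2C\theta^2/d)^{-1/2}\to1$. So each tilted spectrum is close in law to the untilted one.

*The eigenvector laws are close.* In either tilted model, given the spectrum $\lambda$, the eigenvector matrix $U$ has density proportional to $\exp(\frac\theta2\sum_i\lambda_iz_i^2)$ with respect to Haar measure, where $z=U^\top v$. Let $\nu_\lambda$ be the resulting law of $z$.

The exponent has Hessian $o(d)$ on the sphere, whose Ricci curvature is $d-2$. By the Bakry–Émery criterion (Bakry et al. 2014), $\nu_\lambda$ and $\nu_{\lambda'}$ satisfy log-Sobolev and Poincaré inequalities with constants $O(1/d)$. Since $\mathbb Ez_i=0$, the latter gives $\mathbb Ez_i^2=O(1/d)$. The former gives
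$$\mathrm{KL}(\nu_\lambda\|\nu_{\lambda'})\le\frac{C\theta^2}{d}\sum_i(\lambda_i-\lambda_i')^2\,\mathbb E_{\nu_\lambda}z_i^2=O_P(\theta^2/d)\to0 .$$
Thus $\tilde D$ has, up to $o(1)$ in total variation, both the spectrum and the conditional eigenvector law of $Q_\theta$. ∎

**Proof of Lemma 2.** Take a planted clique instance with $N=\lceil d\ell\rceil$ vertices and clique size $k=\lceil16KN/n\rceil$. Since $K^3\le n^2$, we have $k^2/N=O(\ell n^{-\gamma})$, so the conjecture applies. Put $\kappa_0=k/N$ and $\kappa=\kappa_0/(2-\kappa_0)$.

Restrict to the first $d$ vertices. Their membership indicators are within $O(d/N)$ in total variation of independent Bernoulli($\kappa_0$) variables (Diaconis and Freedman 1980).

Mark each vertex with probability $1/(2-\kappa_0)$. Give marked vertices diagonal entry 1. Give the others diagonal entry 0, and replace their edges by fair bits. Let $y$ indicate the marked clique vertices. Given $y_c=0$, vertex $c$ is marked with probability exactly $1/2$. So, given $y$, entry $(c,c')$ is 1 if $y_cy_{c'}=1$ and is otherwise an independent fair bit, including on the diagonal. Without a clique, the matrix is within $O(\kappa_0\sqrt d)=o(1)$ of a symmetric matrix of fair bits.

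Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each 1 by a draw from $\varphi_\mu$, and each 0 by a draw from the normalized density $(2\varphi_0-\varphi_\mu)_+$. A fair bit becomes $N(0,1)$ up to error $e^{-\Omega(1/\mu^2)}$. Use $\mu=1/\ell$ off the diagonal. On the diagonal use $\mu=1/(\sqrt2\ell)$ and multiply by $\sqrt2$.

The result is close to $G$ or to $G+yy^\top/\ell$. With high probability $\theta=\sum_cy_c/\ell=o(\sqrt d)$. Lemma 1 then gives the claim, with $\tau=1/((1-u)\ell\sqrt{2n})$. ∎

**Proof of Lemma 3.** For each entry $X_{ic}$, draw standard Gaussians $g_1,\dots,g_B$ with average $\bar g$. The $B$ *copies*
$$(X_{ic}/\sqrt B+g_b-\bar g)/\ell$$
are independent $N(\bar X_{ic}/(\ell\sqrt B),\ell^{-2})$ variables.

When type $i$ is offered a balanced $S$, place its items in $K$ slots and repeat the following trial until it returns an answer.

- With probability $1/9$, return no purchase.
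- Otherwise pick a uniform slot. If it holds an item $j$, read an unused copy $\xi$ of $X_{i,h(j)}$. Return $j$ with probability $\min\{1,\frac18e^{\xi-1/(2\ell^2)}\}$.

The last probability has mean $e^{M_{ij}}/8$, up to $e^{-\Omega(\ell^2)}$. A trial therefore returns no purchase with probability $1/9$ and item $j$ with probability $e^{M_{ij}}/(9K)$, up to that error. These are the MNL odds.

With high probability, each type makes at most $2T/n$ visits and $36T/n$ trials. By balance, a trial reads a given column with conditional probability at most $2/d$. Since $T/(nd)\ge n^\gamma$, Chernoff's bound shows that with high probability no entry exhausts its copies. ∎

**Proof of Proposition 1.** Take $W\equiv1$ and $M_{ij}=\epsilon x_iy_j$, where $y$ has at least $K$ entries of each sign $\pm1$ and $x\in\{\pm1\}^n$ is unknown. For any $S$, the weight $V$ averaged over the two values of $x_i$ is at most $\cosh\epsilon$, while the optimal weight is $e^\epsilon$. By concavity of $V/(1+V)$, the average shortfall is $\Omega(\epsilon)$. Flipping $x_i$ changes the law of the interaction by $O(\epsilon^2T/n)$ in relative entropy. Assouad's lemma with $\epsilon=c\sqrt{n/T}$ finishes the proof. ∎

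## B. Proof of the upper bounds

The function $\phi$ is analytic and bounded by 1 on $|\operatorname{Im}z|<\pi/2$. On $[-2,2]$, $|\phi'|$ lies between two positive constants. By Bernstein's approximation theorem, a polynomial of degree $\lceil\ell^2\rceil$ approximates $\phi$ on $[-1,1]$ within $n^{-\omega(1)}$. Applied entrywise to $M$, it gives a matrix of rank at most $R$. Perturbing $M$ by $n^{-\omega(1)}$ changes revenues and the law of the interaction negligibly, so we assume $\operatorname{rank}F\le R$.

The algorithm uses $\lesssim1$ batches of at most $s$ probes per type. Each visit is a no-purchase with probability at least $1/9$, so a batch takes $O(nKs)$ interactions except with probability $n^{-\omega(1)}$. We can therefore afford $s\gtrsim T/(nK)$. Put $\sigma^2=C_0/s\lesssim nK/T$, for a large constant $C_0$.

A pool of rate $q\ge1/K$ has at most $2qn$ items with high probability. If it has more, we abandon that guess $p$. Write $|c|_k$ for the Euclidean norm of the $k$ entries of $c$ of largest magnitude. Write $E_J^*z=(\langle z,E_j\rangle)_{j\in J}$.

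**Lemma 4 (Measurements).**

(i) For $|J|\le4K$, we can obtain a matrix $Z$ with mean $F_J$ whose centered rows are independent and $\sigma$-sub-Gaussian. "Measure $x\approx Ew$" means $x=PZw$, with $J$ the support of $w$.

(ii) For any $J$ and $x$, we can estimate every $\langle x,F_j\rangle$, $j\in J$, with error $\lesssim\sigma\|x\|\sqrt{(1+|J|/K)/n}$. The failure probability is $n^{-\omega(1)}$.

Applying (ii) to an orthonormal basis of $\mathcal U$, whose dimension is $\lesssim1$, gives estimates $\hat F_j\in\mathcal U$. The error $\Delta=F-\hat F$ satisfies
$$\|\Delta_j-E_j\|\lesssim\sigma/\sqrt K\quad\text{for all }j.\tag{2}$$

**Lemma 5 (Pools).** Let $b_c^J(z)$ be the $c$th largest of $|\langle z,E_j\rangle|$ over $j\in J$, or zero if there is none, and let $b_c=b_c^{[n]}$. Put $\lambda=\ell qR$. With probability at least $1-1/\ell$, a pool $J$ of rate $q$ is *regular*, meaning that
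$$b_c^J(z)\le R\,b_{\lceil c/\lambda\rceil}(z)\quad\text{for all }z\text{ and }c .$$
For a regular pool and $k\le qK$,
$$|E_J^*z|_k^2\lesssim q\Lambda^2\|z\|^2.\tag{3}$$

The next two lemmas concern a round in which
$$\Lambda^2>n^\gamma\chi\sigma^2.\tag{4}$$

**Lemma 6 (Seed).** For some guess $p$, with probability at least $\frac12-o(1)$, the seed step finds either a $k$-sparse unit $w$ with $\|Ew\|^2\gtrsim q\Lambda^2$, or an auxiliary unit $w$ with $\|Ew\|^2\ge\ell^2\sigma^2$. An auxiliary vector is always passed directly to step 3. In part (a) the seed step takes polynomial time.

**Lemma 7 (Growth).** If the pool is regular and $\|Ew\|^2\gtrsim q\Lambda^2$, then with high probability both statements still hold after one growth step.

**Proof of Theorem 2.** There are $O(1/\gamma)$ growth steps, so the hidden factors remain polylogarithmic. Growth ends with $q>1/H$, and then $\|Ew\|^2\gtrsim n^{\gamma/2}\sigma^2$. Hence, with probability at least $1/3$, a round satisfying (4) records an $x$ with $\|Ew\|^2\ge\ell^2\sigma^2$ and $\|x-Ew\|^2\le\ell\sigma^2$.

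By the matrix determinant lemma, adding this $x$ to $\mathcal U$ multiplies $\det(I+\sigma^{-2}E^*E)$ by
$$\min_{w'}\frac{\|x-Ew'\|^2+\sigma^2|w'|^2}{\|x\|^2}\le\frac12 .$$
Enlarging $\mathcal U$ never increases this determinant or $\Lambda$. The determinant lies between 1 and $(1+n/\sigma^2)^R=e^{O(R\ell)}$. So after $\lceil R\ell^2\rceil$ rounds we have $\Lambda^2\le n^\gamma\chi\sigma^2$, except with probability $n^{-\omega(1)}$.

For $|S|\le K$, the bound $\sum_{j\in S}\|E_j\|^2\le R\Lambda^2$ and (2) give
$$\frac1K\sum_{j\in S}\|\Delta_j\|\lesssim\frac{\Lambda+\sigma}{\sqrt K}.$$
Let $L_i$ be the Euclidean norm of row $i$ of an orthonormal basis for the column space of $\Delta$. Then $|\Delta_{ij}|\le L_i\|\Delta_j\|$ and $\frac1n\sum_iL_i^2=\operatorname{rank}\Delta\lesssim1$.

Revenue is 1-Lipschitz in each MNL weight, and the estimated weights err by $O(|\Delta_{ij}|/K)$. Up to $n^{-\omega(1)}$, the loss is therefore at most
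$$\frac Cn\sum_i\max_{|S|\le K}\frac1K\sum_{j\in S}|\Delta_{ij}|\ \lesssim\ \frac{\Lambda+\sigma}{\sqrt K}\ \lesssim\ n^{\gamma/2}\sqrt{\chi n/T}.\qquad∎$$

**Proof of Lemma 4.** Generate the choices from independent Poisson processes, with rate 1 for no-purchase and rate $v_j=e^{\Theta_{ij}}$ for item $j$. Let $\Gamma$ be the time of the $K$th no-purchase. Given $\Gamma$, the probe's indicators are independent with means $e^{-v_j\Gamma}$. Averaging over $\Gamma$ gives $F_{ij}$.

For a unit $w$, the function $f(\Gamma)=\sum_jw_je^{-v_j\Gamma}$ satisfies
$$|f(\Gamma)-f(K)|\le C\min\{\sqrt K,\ |\Gamma-K|/\sqrt K\}.$$
Since $\mathbb P(|\Gamma-K|>u\sqrt K)\le2e^{-cu^2}$ for $u\le\sqrt K$, the centered $f(\Gamma)$ is $O(1)$-sub-Gaussian. By Hoeffding's lemma given $\Gamma$, so is the centered probe. For (i), split $J$ into at most four assortments and average $s$ probes of each.

For (ii), split $J$ into $g=\lceil|J|/K\rceil$ blocks. Let each probe use a random block, multiply its indicators by $g$, and report zero for the other blocks. The average of $s$ probes is unbiased, with variance at most $g/s$ per entry and independent rows. The resulting estimate of $\langle x,F_j\rangle$ has variance at most $\|x\|^2g/(ns)$. Take the median of $\lceil\ell^2\rceil$ repetitions. ∎

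**Proof of Lemma 5.** Repeatedly remove from the nonzero columns of $E$ a maximum-volume basis of their span, and call it a *layer*. A layer has at most $R$ columns. By Cramer's rule, every later column is a combination of them with coefficients in $[-1,1]$.

List the items layer by layer, with zero columns last. The fraction of the first $t$ items that lie in $J$ is a reverse martingale with mean $q$. With probability at least $1-1/\ell$, it never exceeds $\ell q$.

On that event, suppose $c$ items of $J$ have $|\langle z,E_j\rangle|\ge b>0$. The last of them is in position at least $c/(\ell q)$, and so in layer at least $\lceil c/\lambda\rceil$. Every layer up to that one contains a column with $|\langle z,E_j\rangle|\ge b/R$. This proves regularity. Finally,
$$\sum_{c\le k}b^2_{\lceil c/\lambda\rceil}\le\lambda\sum_{c\le\lceil k/\lambda\rceil}b_c^2\le\lambda\Lambda^2\|z\|^2,$$
which gives (3). ∎

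**Proof of Lemma 6.** Some unit $z$ has $\sum_{c\le K}b_c(z)^2=\Lambda^2$. So some power of two $p\le K$ has $p\,b_p(z)^2\gtrsim\Lambda^2$. The number of the top $p$ items in the pool is Binomial$(p,k/p)$, which is at least $k$ with probability at least $1/2$. In that case, a vector $w^\circ$ on the pool with $k$ entries $\pm k^{-1/2}$ satisfies
$$\|Ew^\circ\|^2\ge k\,b_p(z)^2\gtrsim q\Lambda^2 .$$

*Case 1: $p\le\chi\sqrt n$.* Here $k=1$, and we need a column with $\|E_j\|^2\gtrsim\Lambda^2/p$. By (2) and (4), we may work with $\Delta_j$ instead.

Split the pool into blocks of size at most $K$, and use the noise levels $\varsigma=\sigma,2\sigma,4\sigma,\dots$ up to $n$. At level $\varsigma<1$, each type picks as many random blocks as $s$ probes allow, at $\lceil C_0/\varsigma^2\rceil$ probes per block. At level $\varsigma\ge1$, we estimate every $F_{ij}$ by zero.

At each level, the entries of a column are thus observed independently with a probability $\rho$, where $\rho=1$ or $\rho n\ge c\,pK\varsigma^2/\sigma^2$. With high probability, all resulting estimates $\tilde\Delta_{ij}$ err by at most $\ell\varsigma$. Let "avg" denote the sum over observed $i$ divided by $\rho n$. Then $Q=\operatorname{avg}\Delta_{ij}^2$ has mean $\|\Delta_j\|^2$. We use two kinds of statistic.

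- At each level, compute $\operatorname{avg}\tilde\Delta_{ij}^2\mathbf 1\{|\tilde\Delta_{ij}|\ge2\ell\varsigma\}$. It lies between $\frac14\operatorname{avg}\Delta_{ij}^2\mathbf 1\{|\Delta_{ij}|\ge3\ell\varsigma\}$ and $4Q$.
- At level $\sigma$, measure the same entries twice and compute $\operatorname{avg}\tilde\Delta_{ij}\tilde\Delta'_{ij}$. By Chebyshev's inequality, with probability $0.99$ it is within $O((\sigma^2+Q)/\sqrt{\rho n})$ of $Q$. Since $p\le\min(K,\chi\sqrt n)$, this error is at most $Q/2+O(\chi\sigma^2/p)$.

Take the median of each statistic over $\lceil\ell^2\rceil$ repetitions, and let $A_j$ be the largest median. By Markov's inequality, with high probability $A_j=O(\|\Delta_j\|^2+\chi\sigma^2/p)$ for all $j$.

Conversely, suppose $\|\Delta_j\|^2\gtrsim\Lambda^2/p$. By dyadic pigeonholing, for some $u$ a fraction $f$ of its entries have magnitude in $[u,2u)$, with $fu^2\gtrsim\|\Delta_j\|^2$. Use the largest level with $3\ell\varsigma\le u$, or the product statistic if there is no such level. Either way $\varsigma\gtrsim u$, so $\rho=1$ or $f\rho n\gtrsim n^\gamma$. With high probability at least $f\rho n/2$ of these entries are observed, and $A_j\gtrsim\|\Delta_j\|^2$. The column maximizing $A_j$ is therefore a valid seed.

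*Case 2: $p>\chi\sqrt n$.* Now $pK>n$, so $K/n\le q\le2K/n$ and $|J|\le4K$. Take two measurements $Z,Z'$ of the pool. Define the symmetric matrix $\hat C$ by $w^\top\hat Cw=\langle PZw,PZ'w\rangle$.

For a fixed unit $w$, with noise vectors $\zeta,\zeta'$, this form equals $\|Ew\|^2+\langle Ew,\zeta+\zeta'\rangle+\langle P\zeta,\zeta'\rangle$. Sub-Gaussian tail bounds give, for $u\le n$ and with probability $1-O(e^{-u})$,
$$\big|w^\top\hat Cw-\|Ew\|^2\big|\le C(\sigma^2+\|Ew\|^2)\sqrt{u/n}.\tag{5}$$

In part (b), maximize $w^\top\hat Cw$ over all vectors on the pool with $k$ entries $\pm k^{-1/2}$. Apply (5) with $u=3k\ell=o(n)$. Since $p^2\le nk$, we have $\sigma^2\sqrt{k/n}\le q\sigma^2\le n^{-\gamma}q\Lambda^2$. Comparison with $w^\circ$ shows that the maximizer is a valid seed.

In part (a), this case arises only when $\beta>2/3$, so $\chi\asymp\sqrt{n/K}$. Applying (5) on a net gives
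$$\epsilon:=\|\hat C-E_J^*E_J\|_{\rm op}\le C(\sigma^2+\|E_J\|_{\rm op}^2)\sqrt{K/n}.$$
Let the auxiliary vector be the top eigenvector of $\hat C$. It satisfies the lemma if $\|E_J\|^2_{\rm op}\ge2\ell^2\sigma^2$.

Otherwise $\epsilon\lesssim q\chi\sigma^2\le n^{-\gamma}q\Lambda^2$. All eigenvalues of $\hat C$ are at least $-\epsilon$, and all but the top $R$ are at most $\epsilon$. Since $w^{\circ\top}\hat Cw^\circ\gtrsim q\Lambda^2$, one of the top $R$ eigenpairs $(\mu,v)$ has $\mu|v|_k^2\gtrsim q\Lambda^2$. The normalized truncation $w$ of $v$ to its $k$ largest entries has $w^\top\hat Cw\ge\mu|v|_k^2-\epsilon$. So the best of these $R$ truncations is a valid seed. ∎

**Proof of Lemma 7.** Let $g=Ew$ and $A=\|g\|^2$. Primes denote the new pool and parameters. By Lemma 5, $J'$ is regular with high probability.

*The signal grows.* We have $|E_J^*g|_k\ge w^\top E_J^*g=A$. Put $m=\lfloor H/(2\ell R)\rfloor$. The new pool is independent of $g$. By Chernoff's bound, with high probability it contains at least $mc$ of the top $\lceil c/\lambda\rceil$ items for $g$, for every $c\le k$. Regularity of $J$ then gives $b^{J'}_{mc}(g)\ge b^J_c(g)/R$. Summing over $c$,
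$$|E_{J'}^*g|^2_{k'}\ge mA^2/R^2\gtrsim HA^2.\tag{6}$$

*The errors are smaller.* Write $x=g+P\zeta$, and let $\Pi$ project onto the column space of $E$. By Markov's inequality, with high probability $\|\zeta\|\lesssim\sigma$ and $\|\Pi\zeta\|^2\lesssim\sigma^2/n\lesssim n^{-\gamma}A$. By (3),
$$|E_{J'}^*P\zeta|_{k'}^2=|E_{J'}^*\Pi\zeta|_{k'}^2\lesssim Hq\Lambda^2\|\Pi\zeta\|^2\lesssim n^{-\gamma}HA^2.$$

Since $x\perp\mathcal U$, the estimates $\hat c_j$ of $\langle x,F_j\rangle$ also estimate $\langle x,E_j\rangle$. By Lemma 4(ii) and $k'=q'p$,
$$|\hat c-E_{J'}^*x|^2_{k'}\lesssim\sigma^2(A+\sigma^2)\Big(\frac{q'p}{n}+q'^2\Big)\lesssim HA^2\Big[\frac{\sigma^2}{\Lambda^2}+\frac{\sigma^4}{\Lambda^4}\Big(\frac{p^2}{kn}+H\Big)\Big].$$
Both choices of the initial $k$ give $p^2/(kn)\le\chi^2$, and $k$ only grows. By (4), the bracket is $O(n^{-\gamma})$.

*The new vector is good.* By the definition of $w'$ and (6),
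$$\langle x,Ew'\rangle\ge|E_{J'}^*x|_{k'}-2|\hat c-E_{J'}^*x|_{k'}\gtrsim\sqrt H\,A .$$
Also $\langle x,Ew'\rangle\le\|\Pi x\|\,\|Ew'\|$ and $\|\Pi x\|\le2\sqrt A$. Hence $\|Ew'\|^2\gtrsim HA\gtrsim q'\Lambda^2$. ∎
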